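# Block Clustering by DC Algorithms: A Worst-Case Exponential Lower Bound for Every DC Decomposition

Claude

*Autonomous unpublished manuscript*

We ask how much the difference of convex functions (DC) algorithm, or DCA, for block clustering can gain from a better penalty or a better DC decomposition. For every large $N$, we construct a particular starting partition and a matrix with $12N+O(1)$ rows and columns that is a $2\times2$ checkerboard plus a sparse bounded perturbation. The optimal partition explains a fraction $1-O(1/N)$ of the variance. Yet for every nonnegative penalty vanishing on partitions and every decomposition, even one changed at each iteration, the first $3^{N-1}$ iterates explain a fraction at most $O(1/N^2)$. The start is not a trap: with exact arithmetic, symmetric tie breaking, and a small penalty parameter, the DCA of Le, Le Thi, Pham Dinh, and Huynh converges from it to the optimum. Fixing the prototypes gives a bilinear program on a cube for which, from this start, every smooth decomposition leads to the optimum and every one needs exponentially many iterations.

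## 1 Introduction

Block clustering summarizes a data table by grouping its rows and columns at the same time and replacing each block by one value. Its least-squares form is usually treated by descent methods. In this letter, we study the limits of the continuous approach of Le, Le Thi, Pham Dinh, and Huynh (2013). Two row clusters and two column clusters will suffice.

Let $X=(x_{ij})$ be an $n\times m$ matrix, and let $\|\cdot\|$ be the Frobenius norm. We write the row and column memberships as
$$p_{i1}=\tfrac{1+u_i}{2},\quad p_{i2}=\tfrac{1-u_i}{2},\quad q_{j1}=\tfrac{1+w_j}{2},\quad q_{j2}=\tfrac{1-w_j}{2}.$$
The cluster sizes are $n_k=\sum_ip_{ik}$ and $m_l=\sum_jq_{jl}$. A *partition* is a pair of sign vectors $(u,w)$ with no empty cluster. Block clustering minimizes
$$f(z)=\sum_{k,l=1}^{2}\sum_{i,j}p_{ik}q_{jl}(x_{ij}-v_{kl})^2,\qquad z=(u,w,V),\tag{1.1}$$
over partitions and prototypes $V=(v_{kl})$. Le et al. (2013) replace this problem by
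$$\min\{F(z)=f(z)+\Pi(z):z\in\mathcal Z\},\qquad \mathcal Z=[-1,1]^n\times[-1,1]^m\times[-M,M]^{2\times2}.\tag{1.2}$$
For the matrices considered here, their box has $M=\max|x_{ij}|+\|X\|$. Their penalty is $\Pi=\gamma\tau\varphi+\gamma\psi$, where $\gamma$ is a parameter, $\tau\ge1$ depends only on $n$ and $m$, and
$$\varphi=\sum_i(1-|u_i|)+\sum_j(1-|w_j|),\qquad \psi=\sqrt{2n}\sum_k(1-n_k)_+^2+\sqrt{2m}\sum_l(1-m_l)_+^2 .$$
They write $F=G-H$ with $G$ and $H$ convex and apply DCA (Pham Dinh & Le Thi, 1997). At fractional memberships, we always take $f$ to be the sum in equation 1.1, which is the function they decompose and differentiate. It generally differs there from $\|X-PVQ^T\|^2$.

As they point out, the decomposition is far from unique, and it affects both the speed of DCA and the solution found. Ahmadi and Hall (2018) search among decompositions of polynomials, and Niu (2026) interprets the choice as the choice of a metric. The lower bounds of Abbaszadehpeivasti, de Klerk, and Zamani (2024) and Gratton and Toint (2026) concern a prescribed decomposition. They leave open how much the best one could achieve.

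Exponential lower bounds are known for several methods with restricted moves. These include K-means with a growing number of clusters (Vattani, 2011) and single-vertex moves for Max-Cut (Monien & Tscheuschner, 2010; Michel & Scott, 2024). They also include the active-set method, for polynomials of growing degree on a cube (Disser & Mosis, 2025) and for quadratics on a specially built polytope (Bach, Disser, Huiberts, & Mosis, 2025). These analyses do not cover a step in an arbitrary direction. The closest result that does is due to Jarre (2013), who showed that polygonal descent paths for Nesterov's quartic Chebyshev–Rosenbrock function need exponentially many segments. We know of no such bound for a clustering criterion or for a quadratic function on a box.

We prove such a bound for both. There are a nearly noiseless instance, with $n=12N+4$ and $m=n+O(1)$, and a starting point $z^0$ with the following properties for all large $N$:

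- For every nonnegative penalty vanishing at $z^0$ and every sequence of decompositions, the first $3^{N-1}$ iterates of DCA classify the entries essentially at chance level (theorem 1).
- With small $\gamma$, exact arithmetic, and symmetric tie breaking, the DCA of Le et al. (2013) converges from $z^0$ to the global optimum (theorem 2).
- If the prototypes are fixed or the cluster sizes are kept equal, unpenalized DCA started at $z^0$ has only optimal limit points, for every smooth decomposition (theorem 3).

With fixed prototypes the objective is bilinear. Degree two is the least possible, since a linear function is minimized along one segment. The starting point is chosen adversarially, and we make no claim about random starts. The constants are not optimized, and the threshold on $N$ is very large.

Our construction uses two earlier ideas. The recursion, in which a level runs the level below it three times through couplings of alternating sign, comes from Michel and Scott (2024). Local constraints whose solutions form an exponentially long path appear in Gopalan, Kolaitis, Maneva, and Papadimitriou (2009). We realize the recursion as the zero set of a nonnegative quadratic with bounded coefficients, and prove an error bound that excludes shortcuts through the interior of the cube.

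Section 2 constructs this function. Section 3 turns it into a data matrix, and section 4 analyzes DCA. Section 5 concludes, and the appendix treats two-mode K-means.

## 2 A Bilinear Counter and Its Error Bound

We use $6N+2$ variables in $[-1,1]$, called *spins*. There are six spins $y^d_1,\dots,y^d_6$ at each *level* $d=1,\dots,N$, and two more spins $\xi,\xi'$. We write $\omega=y^N_6$. For $1\le d\le N$, set
$$h_d=y_1^d-y_3^d+y_5^d,\qquad h'_d=y_2^d-y_4^d+y_6^d,$$
and let $h_{N+1}=\xi$, $h'_{N+1}=-\xi'$. Again for $1\le d\le N$, define
$$R_d=4-\sum_{i=1}^5y_i^dy_{i+1}^d+y_1^dy_6^d,\qquad C_d=2-h_{d+1}y_1^d-y_1^dy_6^d-y_6^dh'_{d+1}+h_{d+1}h'_{d+1}.$$
With $R_{N+1}=1-\xi\xi'$ and $C_0=0$, let
$$W_d=C_d+4R_{d+1},\qquad W=\sum_{d=0}^NW_d,\tag{2.1}$$
$$\Phi=\sum_{d=1}^N4^{d-N}\Big[h_{d+1}(y_1^d+y_3^d+y_5^d)-h'_{d+1}(y_2^d+y_4^d+y_6^d)\Big].\tag{2.2}$$
The function $W$ will confine the iterates to a path, and $\Phi$ will push them along it.

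Call $y_i^d$ a *row spin* if $i+N-d$ is even and a *column spin* otherwise. Let $\xi$ be a row spin and $\xi'$ a column spin. There are $3N+1$ spins of each type, and $\omega$ is a row spin. The following facts are read off from the definitions:

- Both $W-W(0)$ and $\Phi$ are bilinear forms in the row spins and the column spins.
- $W(0)=18N+4$, $|\Phi|\le24$, and each $W_d$ involves at most eight spins.
- The absolute coefficients of the monomials containing a given spin sum to at most $16$ in $W$ and at most $4$ in $\Phi$.

**Step 1. The Sign Vectors at Which $W$ Vanishes.**

**Lemma 1.** *On sign vectors, each $W_d$ is a nonnegative integer. The sign vectors with $W=0$ and $\xi=1$ form an induced path $\Gamma=(s^0,\dots,s^T)$: two of them differ in exactly one spin if and only if they are consecutive. Along $\Gamma$, the spin $y_1^1$ changes $3^{N-1}$ times, the spin $\omega$ changes only at the last step, from $-1$ to $1$, and $\Phi$ strictly increases.*

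**Proof.** If $(y^d_1,\dots,y^d_6)$ has $c$ sign changes, then $R_d=2c-1+(-1)^c$. This is $0$ for $c\le1$ and at least $4$ otherwise. If $d=N$ or $R_{d+1}=0$, then $h_{d+1},h'_{d+1}\in\{\pm1\}$, and $C_d$ is given by the same formula applied to the sequence $(h_{d+1},y_1^d,y_6^d,h'_{d+1})$. In all cases $C_d\ge-14$. Hence $W_d\ge0$, with equality only if $C_d=R_{d+1}=0$. It follows that $W=0$ if and only if $\xi=\xi'$ and, for every $d$,
$$(h_{d+1},y_1^d,\dots,y_6^d,h'_{d+1})\ \text{ has at most one sign change.}\tag{2.3}$$

Consider such a vector. Say that level $d$ is *held at* $\sigma$ if $h_{d+1}=h'_{d+1}=\sigma$. All its spins then equal $\sigma$, so every lower level is also held at $\sigma$. Say that level $d$ is *driven toward* $\sigma$ if $h_{d+1}=\sigma=-h'_{d+1}$. It then consists of $c$ entries $\sigma$ followed by $6-c$ entries $-\sigma$, and it acts on the level below as follows:

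| $c$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\sigma h_d$ | $-1$ | $1$ | $1$ | $-1$ | $-1$ | $1$ | $1$ |
| $\sigma h'_d$ | $-1$ | $-1$ | $1$ | $1$ | $-1$ | $-1$ | $1$ |

Let $\Gamma_d(\sigma)$ be the set of admissible configurations of levels $1,\dots,d$ when level $d$ is driven toward $\sigma$. Let $\Gamma_0(\sigma)$ consist of the empty configuration. We claim that $\Gamma_d(\sigma)$ is an induced path from the constant vector $-\sigma$ to the constant vector $\sigma$.

For $c=0,2,4,6$, the lower levels are constant, with values $-\sigma,\sigma,-\sigma,\sigma$. For $c=1,3,5$, they range over $\Gamma_{d-1}(\sigma)$, $\Gamma_{d-1}(-\sigma)$, $\Gamma_{d-1}(\sigma)$. Configurations with different values of $c$ are adjacent exactly when these values are consecutive and the lower levels agree. The claim follows by induction. Since $\xi=\xi'=1$ drives level $N$ toward $1$, we obtain $\Gamma$ from $\Gamma_N(1)$, together with the statements on $y_1^1$ and $\omega$.

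Each step changes one spin from $-\sigma$ to $\sigma$ in a level $d$ that is driven toward $\sigma$. The $d$th term of $\Phi$ increases by $2\cdot4^{d-N}$. The preceding term changes by at most $6\cdot4^{d-1-N}$, and the others do not change. So $\Phi$ increases. ∎

For a sign vector $s$, denote by $s^{(\nu)}$ the vector obtained by flipping spin $\nu$. For $s\in\Gamma$, call $\nu$ *free* at $s$ if $W(s^{(\nu)})=0$, and *locked* otherwise.

**Remark 1.** The free spins at $s^\ell$ are the spin $\nu_-$ leading to $s^{\ell-1}$, if $\ell>0$, and the spin $\nu_+$ leading to $s^{\ell+1}$, if $\ell<T$. Flipping both gives $W\ge1$, because $\Gamma$ contains no cycle. These two spins therefore have opposite types. Otherwise $W$ would be affine on the square they span and would vanish at its fourth corner.

**Step 2. Bounds for Fractional Points.**

For a point $y$ of the cube, put $\delta_\nu=1-|y_\nu|$. A sign vector $s$ is *compatible* with $y$ if $s_\nu y_\nu\ge0$ for all $\nu$.

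**Lemma 2.** *Every point $y$ of the cube satisfies $W(y)\ge0$ and*
$$\sum_\nu\delta_\nu\le14+6144\,W(y).\tag{2.4}$$
*If $W(y)\le10^{-5}$, then every compatible $s$ with $s_\xi=1$ belongs to $\Gamma$, and*
$$\sum_{\nu\text{ locked at }s}\delta_\nu\le0.003.\tag{2.5}$$

**Proof.** Take a compatible $s$, and flip each spin $\nu$ independently with probability $\delta_\nu/2\le1/2$. The resulting vector has mean $y$. Since $W_d$ is affine in each spin, its expectation is $W_d(y)$. Retaining only the outcomes with at most one flip among the spins of $W_d$, we get
$$256\,W_d(y)\ge W_d(s)+\sum_{\nu\text{ in }W_d}\delta_\nu W_d(s^{(\nu)}).\tag{2.6}$$
If $W(y)\le10^{-5}$, summing over $d$ gives $W(s)=0$ and inequality 2.5.

To prove inequality 2.4, call a spin $\nu$ of level $d$ *loose* if $W_{d-1}$ and $W_d$ vanish at both $s$ and $s^{(\nu)}$. If $\nu$ is not loose, inequality 2.6 bounds $\delta_\nu$ by $256W_{d-1}(y)$ or by $256W_d(y)$. Each term is used by at most twelve spins, so these spins contribute at most $3072W(y)$.

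Suppose that level $d$ contains a loose spin $\nu$. Condition 2.3 for this level holds at both $s$ and $s^{(\nu)}$, so $h_{d+1}\ne h'_{d+1}$. At one of these two vectors, $h_d=h'_d$. If $d\ge2$, the equation $C_{d-1}=0$ then shows that the first and last spins of level $d-1$ agree in $s$.

Now suppose that a level $d'\le d-2$ also contains a loose spin. If $W_{d'},\dots,W_{d-2}$ all vanished at $s$, then levels $d-1,d-2,\dots,d'+1$ would in turn be constant. This would give $h_{d'+1}=h'_{d'+1}$, a contradiction. So one of these terms is positive at $s$.

Let $\mu$ be the number of terms positive at $s$, so that $\mu\le256W(y)$. List the levels containing loose spins in increasing order, and keep the first, third, fifth, and so on. Consecutive retained levels give disjoint ranges of terms, each containing a positive one. The list therefore has at most $2\mu+2$ levels. The loose spins, $\xi$, and $\xi'$ contribute at most $12\mu+14$, and inequality 2.4 follows. ∎

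## 3 The Block Clustering Instance

From now on $N$ is sufficiently large, and all implied constants are absolute.

### 3.1 Data and Starting Point.

Set $\Lambda=10^8$ and $S=5\Lambda$. Add $S$ column spins $e_1,\dots,e_S$, called *detectors*, and define
$$B(y)=\Lambda\big(W(0)-W(y)\big)+\Phi(y)+6\xi(e_1+\dots+e_S)=\sum_{\nu\text{ row}}\ \sum_{\nu'\text{ column}}A_{\nu\nu'}y_\nu y_{\nu'}.\tag{3.1}$$
The detectors will react when the counter reaches the end of $\Gamma$. The words *free*, *locked*, and *compatible* continue to refer only to the spins of section 2.

Each row spin gives four rows of $X$, and each column spin gives four columns. We call these its *copies*. Thus $n=12N+4$ and $m=n+4S$. Each copy carries two signs $(\alpha,\beta)$. For $\xi$ and $\omega$, two copies carry $(1,1)$ and two carry $(-1,-1)$. For every other spin, the four copies carry the four possible pairs. If row $i$ is a copy of $\nu$ and column $j$ is a copy of $\nu'$, set
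$$x_{ij}=\beta_i\beta_j+\tfrac14\alpha_i\alpha_jA_{\nu\nu'}.\tag{3.2}$$

Writing $u^*=(\beta_i)$ and $w^*=(\beta_j)$, we have $X=u^*w^{*T}+E$. The first term is a checkerboard with four equal blocks, and we call $(u^*,w^*)$ the *planted partition*. The matrix $E$ has $O(1)$ nonzero entries in each row and column. They are rationals of magnitude $O(1)$ with $O(N)$ bits. Moreover, $Ew^*=0$.

Pair each copy with a copy of the same spin carrying the opposite signs. Paired rows of $X$ are negatives of each other, and so are paired columns. In particular, all row sums and column sums vanish. Put $g=u^TXw$, and let $\bar u,\bar w$ be the averages of $u,w$. Expanding equation 1.1 gives
$$f=\|X\|^2-\frac g2\sum_{k,l}(-1)^{k+l}v_{kl}+\sum_{k,l}n_km_lv_{kl}^2.\tag{3.3}$$
When no cluster is empty, minimizing over $V$ yields
$$\|X\|^2-f\le\frac{g^2}{nm(1-\bar u^2)(1-\bar w^2)},\tag{3.4}$$
with equality at the block means.

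Memberships determine spin values. We set $y_\nu=\frac14\sum_{i\in\nu}\alpha_iu_i$ for a row spin, summing over its copies, and use $w$ in the same way for a column spin. Let $a=u^Tu^*$ and $b=w^Tw^*$ be the overlaps with the planted partition. Then
$$g=ab+4B(y),\qquad (Xw)_i=\beta_ib+\alpha_i\partial_\nu B(y),\qquad (X^Tu)_j=\beta_ja+\alpha_j\partial_{\nu'}B(y).\tag{3.5}$$
If $s_\nu y_\nu\ge0$, then $\sum_{i\in\nu}|u_i-\alpha_is_\nu|=4\delta_\nu$, and likewise for columns. Hence, for any compatible $s$,
$$|n\bar u|,\ |a-4(s_\xi+s_\omega)|\le4\sum_{\nu\text{ row}}\delta_\nu,\qquad |m\bar w|,\ |b|\le4\sum_{\nu\text{ column}}\delta_\nu.\tag{3.6}$$
The last sum includes the detectors, and each column spin contributes at most $4\delta_\nu$ to $|b|$.

The starting point $z^0$ gives each copy of $\nu$ the value $\alpha s^0_\nu$, with sign $1$ for the detectors. Its prototypes $V^0$ are the block means. At this point $\bar u=\bar w=a=b=0$, and $g$ equals
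$$g_0=4\big(\Lambda(18N+4)+\Phi(s^0)+6S\big)=72\Lambda N+O(1).$$
Thus $v^0_{kl}=(-1)^{k+l}g_0/(nm)$ and $f(z^0)=\|X\|^2-g_0^2/(nm)$.

We use the two quality criteria of Le et al. (2013). For our data, the variance accounted for and the error rate against the planted partition are
$$\mathrm{VAF}=1-\frac{f}{\|X\|^2},\qquad \mathrm{err}=1-\frac14\Big(1\pm\frac an\Big)\Big(1\pm\frac bm\Big).\tag{3.7}$$
The signs depend on the labeling of the clusters. Guessing has error rate $3/4$.

### 3.2 The Optimal Partition.

**Lemma 3.** *Up to relabeling, the planted partition is the unique optimal partition. Its VAF is $1-O(1/N)$.*

**Proof.** For a partition $(u,w)$, let $\hat u,\hat w$ be the centered vectors scaled to unit length. The right side of inequality 3.4 is $(\hat u^TX\hat w)^2$. Let $\theta,\theta'\in[0,\pi/2]$ be the angles between $\hat u,\hat w$ and the lines spanned by $u^*,w^*$. The absolute row and column sums of $E$ are bounded, so its spectral norm is at most a constant $C$. Since $Ew^*=0$,
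$$|\hat u^TX\hat w|\le\sqrt{nm}\cos\theta\cos\theta'+C\sin\theta'.$$

If the column partition is not the planted one, some cluster contains both signs of $w^*$. Now $m\sin^2\theta'$ is the squared distance from $w^*$ to the vectors constant on clusters, so it is at least $2$. The bound above is then at most
$$\sqrt{nm}-\sin\theta'\big(\tfrac12\sqrt{nm}\sin\theta'-C\big)<\sqrt{nm}.$$

If the column partition is the planted one, then $|\hat u^TX\hat w|=\sqrt{nm}\cos\theta$. This equals $\sqrt{nm}$ only for the planted row partition. Finally, $\|X\|^2=nm+\|E\|^2=nm+O(N)$. ∎

### 3.3 Points Nearly as Good as the Starting Point.

**Lemma 4.** *If $|a|\le6$ and $g\ge g_0-1$, then $W(y)\le10^{-5}$.*

**Proof.** A detector $e$ contributes at most $24(1-|e|)$ to $ab$ and at most $24|e|$ to $4B$. The total is at most $24$, which is its contribution to $g_0$. By inequality 2.4, the other columns contribute at most $24(14+6144W)$ to $ab$. Since $|\Phi|\le24$,
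$$-1\le g-g_0\le336+147456\,W+192-4\Lambda W.$$
Hence $W\le529/(4\Lambda-147456)<10^{-5}$. ∎

For $\eta\ge0$, call $(u,w)$ an *$\eta$-equilibrium* if $u_i=\operatorname{sgn}(Xw)_i$ whenever $|(Xw)_i|>\eta$, and $w_j=\operatorname{sgn}(X^Tu)_j$ whenever $|(X^Tu)_j|>\eta$. The $0$-equilibria are the stationary points for maximizing $g$ on the cube.

**Lemma 5.** *There is $\eta_N>0$ such that every $\eta_N$-equilibrium with $g\ge g_0$ equals $\pm(u^*,w^*)$.*

**Proof.** We first consider a $0$-equilibrium with $g\ge g_0$. We may replace $(u,w)$ by $(-u,-w)$ when convenient.

Observe that if $a>0$, every column spin contributes a nonnegative amount to $b$. Indeed, of its two copies with the same $\alpha$, the one with $\beta=1$ has the larger value of $(X^Tu)_j$, so its $w_j$ is at least as large.

Suppose that $|a|>6$, say, $a>6$. By equation 3.5, every copy of a detector has $w_j=\beta_j$. All detectors then have value $0$, and $b\ge4S=20\Lambda$. With the detectors at $0$, we have $|\partial_\nu B|\le16\Lambda+4$ for every spin. Therefore $u=u^*$. Then $a=n>16\Lambda+4$, and $w=w^*$.

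It remains to exclude $|a|\le6$. We may assume $\xi\ge0$. By lemmas 4 and 2, there is a compatible vector $s=s^\ell\in\Gamma$ satisfying inequality 2.5. We claim that every locked spin satisfies
$$s_\nu\,\partial_\nu(-\Lambda W+\Phi)(y)\ge\Lambda/5-4>6.\tag{3.8}$$
The function $-s_\nu\partial_\nu W$ is linear in the spins of the opposite type, and it is at least $1/2$ at $s$. At most one of those spins is free. After that spin is flipped, the function is still nonnegative, because $W$ is zero there and nonnegative everywhere. In $y$, that spin has moved at most halfway, which leaves at least $1/4$. The locked spins change the value by at most $16\cdot0.003<1/20$. This proves the claim.

Call $\nu$ *settled* if $y_\nu=s_\nu$. By equation 3.5, a column spin is settled if $s_\nu\partial_\nu B>|a|$, and a row spin is settled if $s_\nu\partial_\nu B>|b|$. So all locked column spins are settled.

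*Case $\ell<T$.* Here $s_\xi+s_\omega=0$, and at most one row spin is free. Inequalities 2.5 and 3.6 give $|a|<5<6\xi$. Every detector therefore equals $1$, and $|b|\le4$. The detectors add a positive amount to $\partial_\xi B$, so inequality 3.8 shows that all locked row spins are settled too.

Only $\nu_+$ and $\nu_-$ remain. Write $\delta_\pm=\delta_{\nu_\pm}$, with $\delta_-=0$ if $\ell=0$. By lemma 1 and remark 1, on the face they span,
$$B=\text{const}+\epsilon_+\delta_+-\epsilon_-\delta_--\kappa\,\delta_+\delta_-,\qquad \epsilon_\pm>0,\quad\kappa\ge\Lambda/4-4.$$
If $\ell>0$, then $s_{\nu_-}\partial_{\nu_-}B=\epsilon_-+\kappa\delta_+>4\delta_+$. By inequality 3.6, the overlap that acts on $\nu_-$ in equation 3.5 has magnitude at most $4\delta_+$. Thus $\delta_-=0$ in all cases. The overlap acting on $\nu_+$ is then zero, while $s_{\nu_+}\partial_{\nu_+}B=-\epsilon_+<0$. This forces $y_{\nu_+}=-s_{\nu_+}$, contradicting compatibility.

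*Case $\ell=T$.* The only free spin is $\omega$, and inequality 3.6 gives
$$a\ge8-4\delta_\omega-0.012>0.$$
Hence $b\ge0$. All column spins of the counter are settled, so $\partial_\omega B=\frac12(\Phi(s^T)-\Phi(s^{T-1}))>0$. Each copy of $\omega$ has $\beta_i=\alpha_i$, and therefore $(Xw)_i=\alpha_i(b+\partial_\omega B)$. It follows that $\delta_\omega=0$ and $a>6$, a contradiction.

This proves the statement for $0$-equilibria. If no positive $\eta_N$ worked, there would be a convergent sequence of counterexamples with $\eta\to0$. Its limit is a $0$-equilibrium with $g\ge g_0$, so it is $\pm(u^*,w^*)$. No entry of $Xw$ or $X^Tu$ vanishes there. The sequence therefore eventually equals its limit, a contradiction. ∎

## 4 DCA on the Block Clustering Instance

### 4.1 DCA with Arbitrary Decompositions.

Let $\Pi\ge0$ be any penalty with $\Pi(z^0)=0$, and let $F=f+\Pi$. We allow the following general scheme, on $\mathcal Z$ or on a convex subset containing $z^0$.

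**General DCA**

**Repeat** for $r=0,1,\dots$

- Choose finite convex functions $G_r,H_r$ with $F=G_r-H_r$, and a subgradient $\zeta^r$ of $H_r$ at $z^r$.
- Form $\Theta_r(z)=G_r(z)-H_r(z^r)-\langle\zeta^r,z-z^r\rangle$.
- Choose a feasible $z^{r+1}$ with $\Theta_r(z^{r+1})\le\Theta_r(z^r)$.

The usual DCA keeps one decomposition and minimizes $\Theta_r$ exactly. Here the choices may depend on the data and even on the optimal solution.

**Lemma 6.** *In every run, $f\le f(z^0)$ on each segment $[z^r,z^{r+1}]$.*

**Proof.** The function $\Theta_r$ is convex, majorizes $F$, and equals $F$ at $z^r$. On the segment, we thus have $f\le F\le\Theta_r\le F(z^r)$. By induction, $F(z^r)\le F(z^0)=f(z^0)$. ∎

### 4.2 The Lower Bound.

**Theorem 1.** *Let $N$ be sufficiently large, and let $X$ and $z^0$ be as in section 3.1. Let $z^0,z^1,\dots$ be points of $\mathcal Z$ such that $f\le f(z^0)+1/N$ on every segment $[z^r,z^{r+1}]$. Then, for all $r<3^{N-1}$,*
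$$\mathrm{VAF}(z^r)\le O(1/N^2),\qquad \mathrm{err}(z^r)\ge 3/4-O(1/N).$$
*In particular, this holds for every run of the general DCA from $z^0$.*

**Proof.** Let $z(t)$ be the polygonal path with $z(r)=z^r$. Let $t^*$ be the first time at which $\omega=0$, with $t^*=\infty$ if there is none. We claim that up to time $t^*$,
$$|a|\le6,\qquad g\ge g_0-1,\qquad \xi\ge0.\tag{4.1}$$
These inequalities hold at $t=0$. By continuity, it suffices to show that whenever they hold at a time $t\le t^*$, they hold strictly.

Choose a compatible $s$ with $s_\xi=1$ and $s_\omega=-1$. By lemmas 4 and 2, $s\in\Gamma$ and $\xi\ge0.997$. At most one spin of each type is free, so inequality 3.6 gives
$$|a|,\ |n\bar u|<5,\qquad |b|,\ |m\bar w|<5+4S.\tag{4.2}$$
Inequality 3.4 and the hypothesis on $f$ now imply
$$g^2\ge\Big(g_0^2-\frac{nm}{N}\Big)\big(1-O(N^{-2})\big)\ge g_0^2-144N-O(1).$$
Since $g>0$ and $g_0=72\Lambda N+O(1)$, we get $g>g_0-1/2$. The claim follows.

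Up to time $t^*$, we have $g=ab+4B=O(N)$. Relations 3.4, 3.7, and 4.2 then give the stated bounds on VAF and the error rate. It remains to show that $t^*>3^{N-1}-1$, and we may assume that $t^*$ is finite.

For $t\le t^*$, the sign vectors compatible with $y(t)$ are the vertices of a face of the cube, and all of them lie in $\Gamma$. The set $I(t)$ of their indices is therefore a singleton or a pair of consecutive integers. We have $I(0)=\{0\}$ and $I(t^*)=\{T-1,T\}$. Also, $I(t')\subseteq I(t)$ for all $t'$ near $t$.

For $0<\ell<T$, the sets $\{t:I(t)\subseteq[0,\ell]\}$ and $\{t:I(t)\subseteq[\ell,T]\}$ are thus relatively open, and they cover $[0,t^*]$. Start with $t_0=0$, and apply connectedness successively on $[t_{\ell-1},t^*]$. We obtain times $t_0<t_1<\dots<t_{T-1}<t^*$ with $I(t_\ell)=\{\ell\}$.

By lemma 1, $y_1^1$ changes sign $3^{N-1}$ times over these times. It must therefore increase and decrease alternately on $3^{N-1}$ successive intervals. Since it is affine on each segment, at least $3^{N-1}$ segments begin before $t^*$. ∎

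### 4.3 Convergence to the Global Optimum.

A poor local minimum would also keep DCA away from the optimum. We now show that this is not the reason for theorem 1.

The scheme of Le et al. (2013) uses the penalty $\gamma\tau\varphi+\gamma\psi$ and
$$G=\frac{\rho_P}{2}\|P\|^2+\frac{\rho_Q}{2}\|Q\|^2+\frac{\rho_V}{2}\|V\|^2,$$
where $P=(p_{ik})$ and $Q=(q_{jl})$. We allow any positive $\rho_P,\rho_Q,\rho_V$ for which $G-F$ is convex on $\mathcal Z$. At ties, we take $0$ as the subgradient of the absolute value.

**Theorem 2.** *For sufficiently large $N$, there is $\gamma_N>0$ with the following property. If $0\le\gamma\le\gamma_N$, this scheme, run from $z^0$ in exact arithmetic and without a stopping test, converges to the optimal partition and its block means.*

**Proof.** Let $\mathcal Y\subset\mathcal Z$ consist of the points at which paired copies have opposite values and $v_{kl}=(-1)^{k+l}v$ for some scalar $v$. It contains $z^0$. On $\mathcal Y$ the cluster sizes are equal, so $\psi$ vanishes nearby. By equation 3.3, an iteration from a point of $\mathcal Y$ projects the quantities
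$$u_i+\frac{4v(Xw)_i+2\gamma\tau\operatorname{sgn}u_i}{\rho_P},\qquad w_j+\frac{4v(X^Tu)_j+2\gamma\tau\operatorname{sgn}w_j}{\rho_Q},\qquad v+\frac{g-nmv}{2\rho_V}\tag{4.3}$$
onto $[-1,1]$, $[-1,1]$, and $[-M,M]$, respectively. Hence the iterates stay in $\mathcal Y$.

Since $G$ is strongly convex, each iteration lowers $F$ by at least a fixed positive multiple of $\|z^{r+1}-z^r\|^2$. The steps therefore tend to zero. At any limit point, expression 4.3 gives $v=g/(nm)$. As $f\le f(z^0)$ there, we have $|g|\ge g_0$. It also gives $u_i=\operatorname{sgn}(v(Xw)_i)$ whenever $2|v(Xw)_i|>\gamma\tau$, and similarly for $w$.

After replacing $u$ by $-u$ if $g<0$, the limit point is an $\eta$-equilibrium with $g\ge g_0$ and $\eta=\gamma\tau nm/(2g_0)$. Take $\gamma_N=2g_0\eta_N/(\tau nm)$. By lemmas 5 and 3, each limit point is one of the finitely many labelings of the optimum. Since the steps tend to zero, the sequence converges. ∎

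**Remark 2.** Le et al. (2013) prescribe $\gamma>2\sqrt2M^2m$ for this instance. Both $|v(Xw)_i|$ and $|v(X^Tu)_j|$ are at most $M^2m$, so expression 4.3 shows that their scheme then never leaves $z^0$. Lowering $\gamma$ removes this obstacle, but theorem 1 still applies.

Theorem 2 relies on the symmetry of the iterates. No symmetry is needed on either of the domains
$$\mathcal Z_{\rm fix}=\{z\in\mathcal Z:V=V^0\},\qquad \mathcal Z_{\rm eq}=\{z\in\mathcal Z:\bar u=\bar w=0\}.$$

**Theorem 3.** *Let $N$ be sufficiently large, and let $\mathcal Z'$ be $\mathcal Z_{\rm fix}$ or $\mathcal Z_{\rm eq}$. Every stationary point of $f$ on $\mathcal Z'$ with $f\le f(z^0)$ is a global minimizer on $\mathcal Z'$ and has the planted partition. For every DC decomposition $f=G-H$ with $H$ continuously differentiable, all limit points of the usual DCA on $\mathcal Z'$ from $z^0$ are such minimizers. Its first $3^{N-1}$ iterates nevertheless obey the bounds of theorem 1.*

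**Proof.** On $\mathcal Z_{\rm fix}$, equation 3.3 reads $f=\text{const}-2g_0g/(nm)$. The stationary points in question are $0$-equilibria with $g\ge g_0$.

On $\mathcal Z_{\rm eq}$, stationarity in $V$ gives the block means, so $|g|\ge g_0$. After relabeling, $g\ge g_0$. Stationarity in $u$ says that $u$ maximizes $u^TXw$ over the vectors of the cube with zero sum. The vector $\operatorname{sgn}(Xw)$ has zero sum because of the pairing, so $u$ is a maximizer over the whole cube. The same holds for $w$, and we again have a $0$-equilibrium.

In both cases, lemma 5 identifies the partition, so all these stationary points have the same value. They include the global minimizers, which proves the first assertion.

For all $z\in\mathcal Z'$, the iterates of DCA satisfy
$$f(z^{r+1})\le f(z)+H(z)-H(z^r)-\langle\nabla H(z^r),z-z^r\rangle.$$
Let $\tilde z$ be a limit point. Since $f(z^r)$ decreases to $f(\tilde z)$, the inequality remains true with both iterates replaced by $\tilde z$. Letting $z$ approach $\tilde z$ along a segment shows that $\tilde z$ is stationary. The last assertion follows from lemma 6 and theorem 1. ∎

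On $\mathcal Z_{\rm fix}$, the problem is simply to maximize $u^TXw$ over a cube. Theorem 3 therefore gives the bilinear program announced in section 1.

## 5 Conclusion

In the worst case, neither the penalty nor the DC decomposition can make up for the starting point in block clustering. This holds with two clusters per mode, on data that differ from a checkerboard in boundedly many entries per row and column, and from a partition that is joined to the optimum by a descent path. A polynomial guarantee of reaching the optimum from all such partitions would require steps whose segments rise above the initial error, a restart, or a different continuous extension of the criterion. Random starts and binary data are not covered by our results.

## Appendix: Two-Mode K-Means

### A.1 The Standard Algorithm.

An iteration of two-mode K-means (van Rosmalen, Groenen, Trejos, & Castillo, 2009) minimizes $f$ over $V$, $P$, $V$, and $Q$ in turn. We let a tied row or column stay in its cluster and stop when nothing changes.

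**Proposition 1.** *For sufficiently large $N$, two-mode K-means started at $z^0$ ends at the optimal partition after $2^{\Theta(N)}$ iterations.*

**Proof.** On $\mathcal Y$, the updates set $v=g/(nm)$, $u_i=\operatorname{sgn}(v(Xw)_i)$, and $w_j=\operatorname{sgn}(v(X^Tu)_j)$, leaving ties unchanged. They preserve $\mathcal Y$, so no cluster becomes empty. Every change of partition strictly increases $g$. The algorithm thus stops within $2^{n+m}$ iterations at a $0$-equilibrium with $g\ge g_0$, which is optimal by lemmas 5 and 3.

Along the segment of each update, $f$ is convex and is smallest at the end. Theorem 1 therefore applies and gives at least $3^{N-1}/4$ iterations. ∎

### A.2 Moving One Row or Column at a Time.

The restriction of the domain in theorem 3 cannot be dropped. The argument resembles the analysis of single-point K-means by Har-Peled and Sadri (2005).

**Proposition 2.** *Let $X$ be any matrix with zero row and column sums. Start from a $2\times2$ partition with its block means and with $\mathrm{VAF}=\lambda>0$. Then a polygonal path along which $f$ does not increase reaches a stationary point of $f$ on $\mathcal Z$ within $4\max\{n,m\}^2\ln(1/\lambda)$ segments.*

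**Proof.** If the current point is not stationary, some row or column strictly prefers the other cluster. Suppose that it is row $i$, in cluster $k$. Let $\bar x_i\in\mathbb R^2$ contain its means over the two column clusters. Write $v_k=(v_{k1},v_{k2})$ and $|x|^2=m_1x_1^2+m_2x_2^2$.

Since $\bar x_i$ is strictly closer to the other prototype, $n_k\ge2$ and $|\bar x_i-v_k|\ge|v_1-v_2|/2$. Move the row, and then recompute the means. These two segments lower $f$ by at least
$$\frac{|\bar x_i-v_k|^2}{n_k-1}\ge\frac{|v_1-v_2|^2}{4n}.$$
Before the move, $n_1v_1+n_2v_2=0$, so
$$\|X\|^2-f=\frac{n_1n_2}{n}|v_1-v_2|^2\le\frac n4|v_1-v_2|^2.$$
The move thus multiplies VAF by at least $1+1/n^2$. A column move multiplies it by at least $1+1/m^2$. Since VAF never exceeds $1$, the bound follows. ∎

On our instance, this path has $O(N^2\log N)$ segments. By theorem 1, the stationary point it reaches has VAF at most $O(1/N^2)$. With free prototypes and cluster sizes, a descent path from $z^0$ can therefore end quickly, but only at a poor partition.
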